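\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\sur}{\mathsf{s}}
\newcommand{\cst}{\mathsf{c}}
\newcommand{\err}{\mathsf{e}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Capacity of Distribution-Preserving Integrated Sensing and Communication with Limited Common Randomness Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distribution-preserving integrated sensing and communication, a sender transmits over a state-dependent memoryless channel and forms a block estimate of the states, which must have the same distribution as the state sequence. Chen, Oechtering, Boche, Skoglund and Luo gave a single-letter inner bound on the tradeoff between communication rate, distortion and common randomness. We show that this tradeoff has no computable characterization. For every fixed rational rate of common randomness, including zero, no algorithm approximates the capacity-distortion function of all finite-alphabet channels to within any fixed additive error. This holds with a uniform state, Hamming distortion, the channel output as the sensing observation, and a stochastic encoder that uses neither state information nor feedback. Consequently, the known inner bound misses the capacity by an arbitrarily large amount on some channels, even when it is applied to blocks of any computable length. The proof constructs a channel on which the distribution constraint forces every nearly optimal code to link its channel uses to one another, and then applies the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
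\end{abstract}

\section{Introduction}
Integrated sensing and communication (ISAC) uses one signal both to carry a message and to probe the environment. When the sender estimates the states of a point-to-point memoryless channel, the tradeoff between rate and distortion has a single-letter formula \cite{ahmadipour}. Chen \emph{et al.} \cite{chen} added the requirement that the estimate have the distribution of the state sequence, as in output-constrained source coding \cite{saldi,wagner} and in estimation with perfect realism \cite{blau}. A codebook leaves a statistical trace in the estimate, and removing this trace costs distortion or common randomness. The paper \cite{chen} gives a single-letter inner bound on the resulting region. It also gives matching converses for deterministic main channels, and for deterministic encoders under a stronger distribution constraint. The general region is left open.

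This paper answers the general question in the negative. With the rate of common randomness fixed, the capacity-distortion function cannot be approximated by an algorithm, to within any additive constant, over the class of finite-alphabet channels. In particular, it is not given by any finite-letter formula that can be evaluated numerically. The result does not need the noncausal state information or the eavesdropper of \cite{chen}. It holds for one sender, one receiver, a uniform i.i.d.\ state and Hamming distortion. For the same channels the capacity is single-letter if the distribution constraint is dropped, or if common randomness is unlimited.

Uncomputability is known for finite-state channels \cite{elkouss}, and undecidability for network coding \cite{li}. Uncomputability has recently been proved for quantum capacity \cite{quantum} and for Gaussian relay and interference networks \cite{wydaeghe}. The latter paper also reports results of Peng for discrete memoryless relay and interference channels. As in \cite{wydaeghe}, our plan is to force good codes to carry an algebraic structure and then to invoke a theorem of the type $\mathrm{MIP}^*=\mathrm{RE}$ \cite{ji}, in our case that of \cite{bclv,bcv}. Here, however, there is no channel memory, no network and no quantum system to impose the structure. It has to come from the optimal transport problem solved by the state estimator. The main technical contribution is a channel on which this happens (Proposition~\ref{prop:pair}).

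\section{Model and Results}
All alphabets are finite and logarithms are natural. We write $h_b$ for the binary entropy function, $\KL(A\|Q)$ for the relative entropy of the law of $A$ with respect to $Q$, and $\KL(A\|Q\,|\,T)$ for its conditional version, averaged over $T$. For $\pm1$-valued vectors, $\xi\equiv\xi'$ means $\xi=\xi'$ or $\xi=-\xi'$.

An ISAC channel consists of a state distribution $P_S$, a memoryless channel $P_{YZ|XS}$ and a distortion function $d$ on $\mathcal S\times\mathcal S$, extended to sequences by averaging. The states are i.i.d. The receiver observes $Y^n$ and the state estimator observes $Z^n$. The following is the model of \cite{chen} without side information at the encoder. As in the coding scheme of \cite{chen}, the encoder and the estimator may use private randomness.

\begin{definition}
An $(n,R,R_c)$ code consists of
\begin{itemize}
\item a uniform message $M\in[1:\lceil e^{nR}\rceil]$ and independent uniform common randomness $\Gamma\in[1:\lfloor e^{nR_c}\rfloor]$,
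\item a stochastic encoder that produces $X^n$ from $(M,\Gamma)$,
\item a decoder that produces $\hat M$ from $(Y^n,\Gamma)$,
\item a stochastic state estimator that produces $\hat S^n$ from $(\Gamma,X^n,Z^n)$.
\end{itemize}
\end{definition}

\begin{definition}
A rate $R$ is achievable at $(D,R_c)$ if, for every $\epsilon>0$ and all large $n$, some $(n,R,R_c)$ code satisfies
\[
\Pr\{M\ne\hat M\}\le\epsilon,\qquad \E[d(S^n,\hat S^n)]\le D+\epsilon,\qquad P_{\hat S^n}=P_S^n .
\]
The capacity-distortion function $C(D,R_c)$ is the supremum of the achievable rates. Here and below, the supremum of an empty set of rates is $0$.
\end{definition}

We call an ISAC channel \emph{elementary} if $P_S$ is uniform, $d$ is the Hamming distortion, $Z=Y$, and the transition probabilities are rational.

\begin{theorem}[Uncomputability]\label{thm:main}
Fix rational numbers $R_c\ge0$ and $K>0$. There is no algorithm that, given an elementary channel and a rational $D$, prints a sequence of rationals $B_1,B_2,\dots$ such that
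\begin{equation}\label{eq:upperlist}
C(D,R_c)\le\inf_j B_j\le C(D,R_c)+K .
\end{equation}
In particular, no algorithm computes $C(D,R_c)$ to within $K/2$ for all such inputs.
\end{theorem}

The alphabets are part of the input. The theorem concerns algorithms for the whole class, and we do not claim that some single channel has a noncomputable capacity.

\subsection{Multi-Letter Bounds}
A \emph{block law} of length $n$ is a distribution $P_{TX^n}P_S^nP^n_{YZ|XS}P_{\hat S^n|TX^nZ^n}$ under which $\hat S^n\sim P_S^n$. Define
\begin{equation}\label{eq:Cbar}
\bar C(D,R_c)=\lim_{\delta\downarrow0}\ \sup\ \frac1n I(T;Y^n),
\end{equation}
where the supremum is over all $n$ and all block laws with $\E[d(S^n,\hat S^n)]\le D+\delta$ and $I(T;\hat S^n)-I(T;Y^n)\le n(R_c+\delta)$.

\begin{lemma}\label{lem:coding}
We have $C(D,R_c)\le\bar C(D,R_c)$. If a block law has distortion at most $D$ and satisfies $I(T;\hat S^n)-I(T;Y^n)<nR_c$, then $C(D,R_c)\ge I(T;Y^n)/n$.
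\end{lemma}

The second assertion is the soft-covering scheme of \cite{chen}, applied to blocks and with an estimator that may depend on $T$. The proof is in Appendix~\ref{app:lemmas}.

\subsection{Reduction from Subgroup Tests}
Let $\Sigma$ be a nonempty finite set, and let $\mathcal B_\ell$ be the set of elements of length at most $\ell$ in the free group on $\Sigma$. Its identity is denoted by $e$. A \emph{subgroup test} $\mathcal T$ consists of $\Sigma$, an integer $\ell\ge1$, and a function $\acc$ from the subsets of $\mathcal B_\ell$ to $[0,1]\cap\mathbb Q$. Choosing a permutation of $[1:n]$ for each element of $\Sigma$ defines a right action $(i,w)\mapsto iw$ of the free group. The \emph{sofic value} of the test is
\begin{equation}\label{eq:val}
\val(\mathcal T)=\sup\ \frac1n\sum_{i=1}^n\acc\big(\{w\in\mathcal B_\ell: iw=i\}\big),
\end{equation}
the supremum being over all $n$ and all such actions. In \cite{bclv} a test is a finite mixture of $\{0,1\}$-valued challenges, and $\acc$ is their weighted average. We use the following result.

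\begin{fact}[Bowen, Chapman, Lubotzky and Vidick \cite{bclv}; Bowen, Chapman and Vidick \cite{bcv}]\label{fact}
There is no algorithm that, given a subgroup test $\mathcal T$ and a rational $\varepsilon>0$, outputs a rational number within $\varepsilon$ of $\val(\mathcal T)$.
\end{fact}

\begin{theorem}[Reduction]\label{thm:red}
From a subgroup test $\mathcal T$ and rationals $q\in[0,1]$, $\varepsilon>0$, $R_c\ge0$ and $K>0$, one can compute an elementary channel and rationals $D,R^*$ such that
\begin{align*}
\val(\mathcal T)\ge q+\varepsilon&\ \Longrightarrow\ C(D,R_c)\ge R^*+K,\\
\val(\mathcal T)\le q&\ \Longrightarrow\ \bar C(D,R_c)\le R^* .
\end{align*}
\end{theorem}

The ingredients are described in Section~\ref{sec:games}, and the proof is in Appendix~\ref{app:red}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that an algorithm prints numbers satisfying
\begin{equation}\label{eq:weak}
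C(D,R_c)\le\inf_jB_j\le\bar C(D,R_c)+K,
\end{equation}
which is implied by \eqref{eq:upperlist}. Given $\mathcal T,q,\varepsilon$, apply Theorem~\ref{thm:red} with $K+1$ in place of $K$, and run two searches in parallel. The first looks for an action whose value in \eqref{eq:val} exceeds $q$, which proves $\val(\mathcal T)>q$. The second looks for a number $B_j<R^*+K+1$, which proves $\val(\mathcal T)<q+\varepsilon$. The first search halts if $\val(\mathcal T)>q$, and the second halts otherwise. Doing this for all multiples $q$ of $\varepsilon$ in $[0,1]$ determines $\val(\mathcal T)$ to within $2\varepsilon$, contrary to Fact~\ref{fact}. Finally, adding $K/2$ to an estimate with error at most $K/2$ would give \eqref{eq:upperlist}.
\end{proof}

\subsection{Consequences for the Known Inner Bound}
Let $C_k(D,R_c)$ be the largest rate in the inner bound of \cite[Theorem~1]{chen} applied to blocks of $k$ letters. That is, $C_k$ is the supremum of $I(T;Y^k)/k$ over the block laws of length $k$ that have $P_{\hat S^k|TX^kZ^k}=P_{\hat S^k|X^kZ^k}$, distortion at most $D$, and $I(T;\hat S^k)-I(T;Y^k)\le kR_c$.

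\begin{corollary}\label{cor:inner}
Fix rationals $R_c\ge0$ and $K>0$, and let the block length $k$ be any computable function of the channel and of $D$. Then $C(D,R_c)>C_k(D,R_c)+K$ for some elementary channel and some rational $D$.
\end{corollary}

\begin{proof}
By the support lemma \cite{ck}, we may assume that $T$ takes at most $|\mathcal X|^k+1$ values. Thus $C_k$ is the maximum of a computable function over a compact set defined by finitely many non-strict computable inequalities. Searching finer and finer grids, with the inequalities relaxed by the corresponding moduli of continuity, gives a computable sequence of upper bounds converging to $C_k$. Also $C_k\le\bar C$. If $C\le C_k+K$ always held, then adding $K$ to this sequence would give \eqref{eq:weak}, which was shown to be impossible.
\end{proof}

\begin{remark}
The limit on common randomness is essential. If $R_c>\log|\mathcal S|$, then $C(D,R_c)=\max I(X;Y)$, where the maximum is over $P_X$ and $P_{\hat S|XZ}$ with $P_{\hat S}=P_S$ and $\E[d(S,\hat S)]\le D$. Achievability is Lemma~\ref{lem:coding} with $T=X$, and the converse follows from Fano's inequality by averaging over time. This agrees with Theorem~\ref{thm:main}, where $R_c$ is fixed and $\mathcal S$ varies.
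\end{remark}

\begin{remark}
The codes constructed for Theorem~\ref{thm:red} have distortion strictly below $D$. Hence both theorems remain true if achievability requires distortion at most $D$, as in \cite{chen}, instead of $D+\epsilon$. They also apply to the secure region of \cite{chen} when the eavesdropper's required distortion is $D_E=0$, since the secrecy constraint is then void.
\end{remark}

\section{Sensing Games and the Pairing Channel}\label{sec:games}
It is convenient to replace the state by a cost function, and mutual informations by relative entropies.

\begin{definition}
A \emph{sensing game} consists of
\begin{itemize}
\item two channels $P_{Y|X}$ and $P_{O|X}$, where $O$ is called the sensing observation,
\item an answer alphabet $\mathcal A$, and reference distributions $Q_Y$ and $Q_A$ of full support,
\item a cost $c(x,o,\hat a)\in\mathbb Q\cup\{+\infty\}$, which for each $(x,o)$ is finite for some $\hat a\in\mathcal A$.
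\end{itemize}
All probabilities are rational. A \emph{strategy} of length $n$ is a pair $(P_{X^n},P_{A^n|X^nO^n})$, with both channels used memorylessly. Its \emph{surplus} and \emph{cost} are
\[
\sur=\frac1n\big[\KL(Y^n\|Q_Y^n)-\KL(A^n\|Q_A^n)\big],\qquad
\cst=\frac1n\sum_{i=1}^n\E[c(X_i,O_i,A_i)].
\]
A \emph{balanced strategy} is a finite random variable $T$ with a strategy of length $n$ for each of its values, such that $Y^n\sim Q_Y^n$ and $A^n\sim Q_A^n$ after averaging over $T$. Its surplus and cost are the averages over $T$. In particular, its surplus is $[I(T;Y^n)-I(T;A^n)]/n$.
\end{definition}

\begin{lemma}\label{lem:game}
From a sensing game and rationals $\sur_1>0$, $\cst_1$, $\Delta>0$, $R_c\ge0$ and $K>0$, one can compute an elementary channel and rationals $D,R^*$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If some balanced strategy has $\sur\ge\sur_1$ and $\cst\le\cst_1$, then $C(D,R_c)\ge R^*+K$.
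\item If every strategy has $\sur-\cst\le\sur_1-\cst_1-\Delta$, then $\bar C(D,R_c)\le R^*$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. We now turn to the game at the heart of the reduction. Its uses are called \emph{slots}, and its input is
\[
x=(a,b,b',\xi,\xi')\in\{\pm1\}^{3+2k},\qquad \xi,\xi'\in\{\pm1\}^k .
\]

\begin{definition}
A law of $X^n$ is \emph{paired with multiplicity $M_0$} if there are independent uniform $\pm1$ variables, called base bits, and an involution $i\mapsto\bar\imath$ of $[1:n]$ without fixed points, such that
\begin{itemize}
\item every coordinate of every $X_i$ is a base bit, and no base bit occurs more than $M_0$ times,
\item $a_i=b_{\bar\imath}$ and $b'_i=b'_{\bar\imath}$, and each of these base bits occurs only in the two positions shown,
\item $\xi'_i=\xi_{\bar\imath}$.
\end{itemize}
\end{definition}

\begin{proposition}[Pairing channel]\label{prop:pair}
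From integers $k,M_0\ge1$ and a rational $\delta\in(0,1)$, one can compute a sensing game with the above input alphabet and positive rationals $\sur_0,\cst_0,\omega$, with $\omega\le\min\{\delta,\sur_0\}$, such that the following hold for every $n$. Put $\Phi_0=\sur_0-\cst_0$.
\begin{enumerate}[label=(\alph*)]
\item Every strategy has $\sur-\cst\le\Phi_0+\delta\omega$.
\item If a strategy has $\sur-\cst\ge\Phi_0-\omega$, then $X^n$ can be coupled with a random map $J:[1:n]\to[1:n]$ such that
\[
I(X^n;J)\le\delta n,\qquad \frac1n\sum_{i=1}^n\Pr\{\xi'_i\not\equiv\xi_{J(i)}\}\le\delta .
\]
\item Let $X^n$ be paired with multiplicity $M_0$, and let $T=(T_1,\dots,T_n)$ be independent uniform signs. Then there is a balanced strategy with inputs $(T_iX_i)_{i\le n}$, surplus at least $\sur_0-\delta\omega$ and cost at most $\cst_0+\delta\omega$. Under it, each base bit occurring in some $\xi_i$ has conditional mean at most $\delta$ in absolute value, given $T$, the answers and all other base bits.
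\end{enumerate}
\end{proposition}

\emph{Sketch of the proof:} The receiver and the estimator see the input through two very weak channels, whose likelihood functions have almost the same moments below an even order $N$. Interpolate from the estimator's channel ($t=0$) to the receiver's ($t=1$). The receiver's advantage in relative entropy is the integral over $t$ of a polynomial in the posterior biases of the inputs.

The estimator must also output a noisy copy of each bit $a_i$, and these copies must look uniform. It can cancel the bias of a copy at a price. The price is chosen to equal the above polynomial, evaluated at $t=0$. For independent inputs the net gain is therefore essentially at most zero. In general, what remains is the change of the biases with $t$, which is at most proportional to $\sum_{i\ne j}\rho_{ij}^N$. Here $\rho_{ij}$ is the posterior covariance between $a_i$ and the quantity observed in slot $j$.

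Uniformity of the copies forces $\sum_{i\ne j}\rho_{ij}^2\lesssim n$. Since $|\rho_{ij}|\lesssim1$, the gain is nearly maximal only if about $n$ covariances are close to $\pm1$. A resampling argument shows that most slots $i$ then have exactly one such partner $J(i)$. Rare channel outcomes that involve $\xi$ check that $\xi'_i\equiv\xi_{J(i)}$. The details are in Appendix~\ref{app:pair}.

Three tools in this argument are borrowed. Differentiating entropy in terms of extrinsic posteriors is the method of the generalized area theorem \cite{measson}. Controlling covariances by a small additional observation is an idea from \cite{montanari}. Comparing a higher power sum with a sum of squares is familiar from dictatorship tests \cite{hastad}.

\appendices

\section{Proofs of Lemmas \ref{lem:coding} and \ref{lem:game}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:coding}}
A code defines a block law with $T=(M,\Gamma)$. It has $I(T;\hat S^n)\le H(M)+nR_c$. If the error probability vanishes, Fano's inequality gives $I(T;Y^n)\ge I(M;Y^n|\Gamma)\ge H(M)-o(n)$. Hence $C\le\bar C$.

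For the second assertion we may assume $I(T;Y^n)>0$. Take $R>0$ with $I(T;\hat S^n)-nR_c<nR<I(T;Y^n)$, and use $m$ blocks of length $n$. Draw an i.i.d.\ codeword $T^m$ for each value of $(M,\Gamma)$, and apply $P_{X^n|T}$ and $P_{\hat S^n|TX^nZ^n}$ in every block. As $m\to\infty$, the expected error probability vanishes by the channel coding theorem. The expected total variation distance between the law of the estimate and $P_S^{mn}$ vanishes by the soft-covering lemma \cite{cuff}, because the total codebook rate exceeds $I(T;\hat S^n)$ per block. The expected distortion is at most $D$. By Markov's inequality, some codebook has error probability $o(1)$, total variation distance $o(1)$ and distortion at most $D+o(1)$.

The estimator need not know the codeword. It can sample from the conditional law of the estimate given $(\Gamma,X^{mn},Z^{mn})$, which changes neither the law of the estimate nor the distortion. A maximal coupling then makes the law exactly $P_S^{mn}$ at additional distortion $o(1)$, as in \cite{saldi,chen}. For other block lengths, pad with a fixed input and with independent estimates drawn from $P_S$. \qed

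\subsection{Proof of Lemma \ref{lem:game}}
We may assume $\Delta\le\sur_1$.

\emph{Construction:} Choose integers $B\ge\max_x\KL(P_{Y|X=x}\|Q_Y)$ and $\Theta\ge2(B+K)/\Delta$, and put
\[
R^*=\Theta(R_c+\sur_1)-K\ge0 .
\]
Enlarge the input to $\tilde X=(X,X_0)$, where $\log|\mathcal X_0|\ge(1+\Theta)(R_c+\sur_1)$. The receiver also gets $Y_0$, which is $X_0$ erased independently with probability $1/(1+\Theta)$. Enlarge the answer to $(A,\hat X_0)$. Its reference distribution $\tilde Q$ is the product of $Q_A$ and the uniform law on $\mathcal X_0$.

Call an answer \emph{forbidden} if $c(X,O,A)=\infty$ or $\hat X_0\ne X_0$. Let $\tilde c$ equal $c_{\max}$ for forbidden answers and $c$ otherwise. Here $c_{\min}$ is the least cost, and $c_{\max}$ exceeds all finite costs and is so large that $\beta_0=(|\cst_1-c_{\min}|+\Delta)/(c_{\max}-c_{\min})$ satisfies
\begin{equation}\label{eq:fano}
\beta_0\le\tfrac12,\qquad h_b(\beta_0)+2\beta_0\log(1/\min\tilde Q)\le\Delta/8 .
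\end{equation}

Choose a finite set $\mathcal S_0$ and a map $f$ on it that sends the uniform law to $\tilde Q$. The state $S=(S_0,S_1)$ is uniform on $\mathcal S=\mathcal S_0\times\{\pm1\}$. The channel output, which the estimator also sees, is $\tilde Y=(Y,Y_0,\mathsf N,S_1')$. The noise $\mathsf N=(O_x)_{x\in\mathcal X}$ consists of independent draws $O_x\sim P_{O|X=x}$, and we put $O=O_X$. The triple $(Y,Y_0,\mathsf N)$ is generated independently of the state. The last output is a sign that equals $S_1$ with probability $(1+\varrho(S_0))/2$, where
\[
\varrho(s_0)=\frac{c_{\max}-\tilde c(\tilde X,O,f(s_0))}{c_{\max}-c_{\min}}\in[0,1].
\]
This is an elementary channel. The sign $S_1'$ is uniform and independent of $(\tilde X,Y,Y_0,\mathsf N)$, so $(\mathsf N,S_1')$ is of no use to the receiver.

Given $(\tilde X,\tilde Y)$, the state equals $(s_0,s_1)$ with probability $(1+s_1S_1'\varrho(s_0))/|\mathcal S|$. Suppose that under some block law the answers $f(\hat S_{0,i})$ have average cost $\cst$. Then the Hamming distortion is at least
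\[
\mathsf d(\cst)=1-\frac1{|\mathcal S|}\Big(1+\frac{c_{\max}-\cst}{c_{\max}-c_{\min}}\Big),
\]
with equality if $\hat S_{1,i}=S'_{1,i}$ for all $i$. The function $\mathsf d$ is affine and increasing. Put $D=\mathsf d(\cst_1+\Delta/8)$.

\emph{Proof of (a):} Fix $0<\rho_0<(1+\Theta)(R_c+\sur_1)$. Independently of the balanced strategy, let $X_0^n$ be uniform, and let $T_0^n$ be a memoryless erased version of it with $I(T_0;X_0)=\rho_0$. The estimator forms $A^n$ by the strategy, draws $\hat S_{0,i}$ uniformly from $f^{-1}(A_i,X_{0,i})$, and sets $\hat S_{1,i}=S'_{1,i}$. Then $\hat S^n$ is uniform and the distortion is less than $D$. With $\tilde T=(T,T_0^n)$,
\[
\frac1n\big[I(\tilde T;\hat S^n)-I(\tilde T;\tilde Y^n)\big]\le\frac{\rho_0}{1+\Theta}-\sur_1<R_c,\qquad
\frac1nI(\tilde T;\tilde Y^n)\ge\frac{\Theta\rho_0}{1+\Theta}.
\]
Apply Lemma~\ref{lem:coding} and let $\rho_0$ increase to its limit. This gives $C(D,R_c)\ge\Theta(R_c+\sur_1)=R^*+K$.

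\emph{Proof of (b):} Consider a block law in \eqref{eq:Cbar}, where $\delta\le\Delta/8$ is so small that the answers $f(\hat S_{0,i})$ must have average cost at most $\cst_1+\Delta/4$. The expected fraction of forbidden answers is then at most $\beta_0$. Replace each of them by an allowed answer, and call the result $(A^n,X_0^n)$. The cost does not increase. By Fano's inequality and \eqref{eq:fano}, the conditional relative entropy of the answers with respect to $\tilde Q^n$, given $T$, increases by at most $n\Delta/8$. Let $\rho_0=\log|\mathcal X_0|-H(X_0^n|T)/n$. Since $\hat S^n$ is uniform, data processing and the chain rule give
\begin{equation}\label{eq:b1}
I(T;\hat S^n)\ge n\rho_0+\KL(A^n\|Q_A^n\,|\,T,X_0^n)-n\Delta/8 .
\end{equation}
Let $Q_0$ be the law of $Y_0$ for uniform $X_0$. Shearer's inequality gives $\KL(Y_0^n\|Q_0^n\,|\,T)\le n\Theta\rho_0/(1+\Theta)$. By the chain rule and convexity,
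\begin{equation}\label{eq:b2}
I(T;\tilde Y^n)\le\frac{n\Theta\rho_0}{1+\Theta}+\KL(Y^n\|Q_Y^n\,|\,T,X_0^n).
\end{equation}
For each value of $(T,X_0^n)$, the law of $(X^n,O^n,A^n)$ is that of a strategy. By the hypothesis and the bound on the cost, the average surplus of these strategies is at most $\sur_1-3\Delta/4$. Subtracting \eqref{eq:b2} from \eqref{eq:b1} now gives
\[
\frac{\rho_0}{1+\Theta}\le R_c+\delta+\sur_1-\frac{3\Delta}4+\frac\Delta8\le R_c+\sur_1-\frac\Delta2 .
\]
The last term of \eqref{eq:b2} is at most $nB$. Hence $I(T;\tilde Y^n)/n\le\Theta(R_c+\sur_1-\Delta/2)+B\le R^*$. \qed

\section{Proof of Theorem \ref{thm:red}}\label{app:red}
Let $\mathcal P=\Sigma\cup\Sigma^{-1}$ and $m=|\mathcal P|$. For an integer $r$ and a rational $\delta\le1/(3m)$, put
\[
\delta_1=2h_b(\delta)+4/r,\qquad \delta_2=|\mathcal B_\ell|\big[\ell(\delta_1+2m\delta)+2\delta_1\big].
\]
Choose $r$ large and $\delta>0$ small, so that $|\mathcal B_\ell|2^{1-r}\le\varepsilon/4$ and $3\delta+\delta_2\le\varepsilon/4$. Take the game of Proposition~\ref{prop:pair} with $k=r|\mathcal B_\ell|$, $M_0=2m|\mathcal B_\ell|$ and this $\delta$.

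\emph{The game:} An input letter consists of labels $\lambda_w\in\{\pm1\}^r$ for $w\in\mathcal B_{\ell+1}$, and of signs $a_p,b_p,b'_p,\sigma_p$ for $p\in\mathcal P$. One use of the new game consists of the following parts, with independent noises and product reference distributions.
\begin{itemize}
\item For each $p\in\mathcal P$, one slot of the pairing game is played with input
\[
\sigma_p\cdot\big(a_p,\ b_p,\ b'_p,\ (\lambda_w)_{w\in\mathcal B_\ell},\ (\lambda_{pw})_{w\in\mathcal B_\ell}\big).
\]
\item The sensing observation contains $r$ independent flags, each raised with probability $\delta$. The answer contains a string $F\in\{\pm1\}^r$ with uniform reference distribution. The cost is infinite if $F$ differs from $\lambda_e$ in a position whose flag is not raised.
\item The cost is otherwise the sum of the $m$ slot costs and of $m\omega\big[1-\acc(\{w\in\mathcal B_\ell:\lambda_w\equiv\lambda_e\})\big]$.
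\end{itemize}
We apply Lemma~\ref{lem:game} with
\[
\sur_1=m(\sur_0-\delta\omega),\qquad \cst_1=m\big[\cst_0+\delta\omega+\omega(1-q-\varepsilon/2)\big],\qquad \Delta=m\omega\varepsilon/4 .
\]

\emph{The case $\val(\mathcal T)\ge q+\varepsilon$:} Take an action on $[1:n]$ of value at least $q+3\varepsilon/4$. Draw independent uniform strings $\mathsf L(1),\dots,\mathsf L(n)\in\{\pm1\}^r$, and give letter $i$ the labels $\lambda_{i,w}=\mathsf L(iw)$. Pair the slot $(i,p)$ with the slot $(ip,p^{-1})$, and use fresh base bits for $a,b,b'$ in each pair. This is a paired law of multiplicity $M_0$. Let $T$ be the collection of signs $\sigma_{i,p}$, drawn uniformly, and play the strategy of Proposition~\ref{prop:pair}(c) on the slots.

Produce the bits of $F^n$ one at a time. The bits of $\lambda_{1,e},\dots,\lambda_{n,e}$ are distinct base bits. By the last assertion of Proposition~\ref{prop:pair}(c), the current one has a conditional mean $\mu$ with $|\mu|\le\delta$, given $T$, the slot answers and the earlier bits of $F^n$. If its flag is raised, output a random sign of mean $-(1-\delta)\mu/\delta$. Then $F^n$ is uniform and independent of $T$ and the slot answers. So the strategy is balanced, and its surplus is at least $\sur_1$.

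For each $i$, the set $\{w\in\mathcal B_\ell:\lambda_{i,w}\equiv\lambda_{i,e}\}$ equals $\{w\in\mathcal B_\ell:iw=i\}$ except with probability $|\mathcal B_\ell|2^{1-r}\le\varepsilon/4$. Hence the cost is at most $\cst_1$, and Lemma~\ref{lem:game}(a) applies.

\emph{The case $\val(\mathcal T)\le q$:} Consider a strategy of length $n$ and finite cost. Let $\Phi$ be its surplus minus its cost, and let $\Phi'$ be the same quantity for the induced strategy on the $mn$ slots. Let $\alpha$ be the expected average of the values of $\acc$ that occur in the cost. By the chain rule and convexity,
\begin{equation}\label{eq:split}
\Phi\le m\big[\Phi'-\omega(1-\alpha)\big]-\big[r\log2-H(F^n)/n\big].
\end{equation}
We claim that
\begin{equation}\label{eq:sound}
\Phi\le m\big[\Phi_0+\delta\omega-\omega(1-q-\delta_2)\big].
\end{equation}
The right side is at most $\sur_1-\cst_1-\Delta$, so Lemma~\ref{lem:game}(b) then completes the proof.

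The claim is clear if $\Phi<m(\Phi_0-\omega)$. Otherwise \eqref{eq:split} and Proposition~\ref{prop:pair}(a) give $\Phi'\ge\Phi_0-\omega$ and $H(F^n)\ge nr\log2-2m\delta n$. By \eqref{eq:split} and Proposition~\ref{prop:pair}(a) again, it suffices to show that $\alpha\le q+\delta_2$.

Let $J$ be the map on slots from Proposition~\ref{prop:pair}(b), taken conditionally independent of the input letters given the slot inputs. Each bit of $F_i$ differs from the corresponding bit of $\lambda_{i,e}$ with probability at most $\delta$. Since $3m\delta\le1$,
\[
H(\lambda_{1,e},\dots,\lambda_{n,e}\,|\,J)\ge nr\big(\log2-h_b(\delta)\big)-n .
\]
This has the following consequence.
\begin{quote}
$(\ast)$ Suppose that $(\lambda_{i,e})_{i\le n}$ can be recovered from $J$, from $2n$ further bits, and from a list of $n-\mathsf k$ strings in $\{\pm1\}^r$, where the integer $\mathsf k$ is determined by $J$ and those bits. Then $\E[\mathsf k]\le\delta_1n$.
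\end{quote}

Fix $p\in\Sigma$, and let $\pi_p(i)$ be the letter containing the slot $J(i,p)$. For all $i$ outside a set $\mathcal E_p$ of expected size at most $m\delta n$,
\begin{equation}\label{eq:rel}
\lambda_{i,pw}\equiv\lambda_{\pi_p(i),w}\qquad\text{for all }w\in\mathcal B_\ell .
\end{equation}
Take $w=p^{-1}$. The labels $\lambda_{i,e}$ can then be recovered from $\mathcal E_p$, $n$ signs, the labels $\lambda_{i,e}$ with $i\in\mathcal E_p$, and the labels $\lambda_{j,p^{-1}}$ with $j$ in the image of $\pi_p$. By $(\ast)$, that image misses at most $(\delta_1+m\delta)n$ points in expectation. Changing $\pi_p$ at that many points, in a way that depends only on $J$, makes it a permutation. After this change, \eqref{eq:rel} fails for at most $(\delta_1+2m\delta)n$ letters in expectation.

The permutations $\pi_p$, $p\in\Sigma$, define an action. Let $w\in\mathcal B_\ell$ be reduced. If $w=pw'$, then \eqref{eq:rel} at $i$ gives $\lambda_{i,w}\equiv\lambda_{ip,w'}$. If $w=p^{-1}w'$, then \eqref{eq:rel} at $ip^{-1}$ gives $\lambda_{i,w}\equiv\lambda_{ip^{-1},w'}$. Remove the generators of $w$ one at a time in this way. Since permutations preserve cardinality, $\lambda_{i,w}\equiv\lambda_{iw,e}$ for all but $\ell(\delta_1+2m\delta)n$ letters in expectation.

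Next let $\mathcal C_w=\{i:iw\ne i,\ \lambda_{iw,e}\equiv\lambda_{i,e}\}$. Given this set and $n$ signs, we may omit the labels $\lambda_{i,e}$ with $i\in\mathcal C_w$, except for one in each cycle of $w$ that lies in $\mathcal C_w$. At least half of them are omitted, so $(\ast)$ gives $\E|\mathcal C_w|\le2\delta_1n$.

It follows that $\{w\in\mathcal B_\ell:\lambda_{i,w}\equiv\lambda_{i,e}\}=\{w\in\mathcal B_\ell:iw=i\}$ for all but $\delta_2n$ letters in expectation. Therefore $\alpha\le\val(\mathcal T)+\delta_2\le q+\delta_2$. \qed

\section{Proof of Proposition \ref{prop:pair}}\label{app:pair}

\subsection{Construction}
Put $\Lambda=20k$ and $N=8k+4$. We use four positive rationals
\[
\eta,\quad\omega_0,\quad\epsilon,\quad\theta ,
\]
chosen in this order, each sufficiently small in terms of $k,M_0,\delta$ and the preceding ones. Put $L=\epsilon^{-3}$.

The symbol $K_0$ denotes positive constants that depend only on $k$ and $M_0$, and $K_\eta$ denotes constants that may also depend on $\eta$. Their values may change between occurrences. The constants in $O(\cdot)$ may depend on $k,M_0,\eta,\omega_0,\epsilon$. No constant depends on $\theta$, on $n$ or on the strategy. All of them come from finite sums, rational linear systems and Taylor remainders of explicit functions. They can therefore be bounded effectively, and so the four parameters can be computed.

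\emph{Two functions:} There is an even, compactly supported, piecewise polynomial function $\chi$ with rational coefficients such that
\[
\chi=1\text{ on }[-\Lambda,\Lambda],\qquad|\chi|\le\tfrac12\text{ elsewhere},\qquad\int_0^\infty\chi(z)z^j\,dz=0\quad(0\le j<N).
\]
Indeed, on $(\Lambda,\Lambda+\Lambda']$ take a polynomial of degree less than $N$ in $(z-\Lambda)/\Lambda'$, and let $\chi$ vanish beyond. Written for the moments about $\Lambda$, the conditions form a linear system with the Hilbert matrix, whose right side tends to zero as the integer $\Lambda'$ grows. Define
\[
u(z)=N\int_0^{|z|}(|z|-\tau)^{N-1}\chi(\tau)\,d\tau,\qquad G(z)=Lz^2-u(z).
\]
Then $u$ is even and compactly supported, $u^{(N)}=N!\,\chi$ almost everywhere, and $|u|,|u'|,|u''|\le K_0$. Also $u(z)\le z^N$, with equality on $[-\Lambda,\Lambda]$, and $G''\ge L$.

\emph{Outcomes:} We regard the coordinates of $x=(a,b,b',\xi,\xi')$ as linear forms on $\mathbb R^{3+2k}$, and define the form $\beta=b+\epsilon b'$. For $1\le|l|\le2k$, let $[l]=\lceil|l|/2\rceil$ and $\varsigma_l=(-1)^l\sgn l$. Each outcome $o$ carries a linear form $v_o$ and a probability $P_0(o)$, as in the table. Distinct outcomes may carry the same form.
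\begin{center}
\begin{tabular}{lll}
\hline
outcome & form $v_o$ & $P_0(o)$\\ \hline
node $r$, $0\le r\le N$ & $\tau_r\beta$, where $\tau_r=\Lambda(2r/N-1)$ & $\eta^4$\\
mode $l$, $1\le|l|\le2k$ & $10l\beta+\varsigma_l\,\xi_{[l]}$ & $\eta^2$\\
grid point & any form with integer coefficients in $[-N,N]$ & $\theta^2$ each\\
null & $0$ & the rest (at least $1/2$)\\ \hline
\end{tabular}
\end{center}
There is an obvious involution of the outcomes that negates the forms. A signed measure is \emph{symmetric} if it is invariant under this involution. A symmetric distribution $P$ defines the channel
\begin{equation}\label{eq:channel}
\Pr\{o\,|\,x\}=P(o)\big(1+\theta v_o(x)\big).
\end{equation}

\emph{The perturbation:} On the nodes, define $\nu^\circ(r)=-\eta^42^{-N}(-1)^r\binom Nr$. By the integral formula for finite differences, if $f^{(N-1)}$ is Lipschitz on $[-\Lambda,\Lambda]$, then
\begin{equation}\label{eq:diff}
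\sum_r\nu^\circ(r)f(\tau_r)=-\frac{\gamma}{N!}\,\E f^{(N)}(\mathsf U),\qquad\gamma=\eta^4N!\,(\Lambda/N)^N\le1 ,
\end{equation}
where $\mathsf U$ is a sum of $N$ independent uniform variables on $[-\Lambda/N,\Lambda/N]$. Put
\[
g=\frac{\gamma(\epsilon\theta)^{2N}}{N(N-1)} .
\]
For $z\in\mathbb R^{3+2k}$, write $z_a$ and $z_{\xi'_r}$ for its coordinates, and let $\tilde z=\beta(z)/\epsilon^2$. Define
\begin{gather*}
\psi_l(y)=\prod_{l'\in[-2k:2k],\ l'\ne l}(y-10l'),\qquad
\Pi(z)=\sum_{1\le|l|\le2k}\psi_l(\tilde z)^2\big(z_{\xi'_{[l]}}-\varsigma_l\big)^2,\\
Q(z)=2L(\tilde z-z_a)^2-Lz_a^2+\omega_0\eta^{-3}\,\Pi(z).
\end{gather*}
The polynomial $Q$ is even, has degree $N-2$ and vanishes at $0$. Let $Q_j$ be its homogeneous part of degree $j$. A polynomial of degree at most $2N$ that vanishes on the grid is zero, so all moments up to order $2N$ of a signed measure on the grid can be prescribed. Hence there is a rational symmetric signed measure $\nu'$ on the grid points with
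\begin{equation}\label{eq:moments}
\sum_o\nu'(o)\,v_o(\mu)^j=-j(j-1)\,g\,\theta^{-2j}Q_j(\mu)\qquad(\mu\in\mathbb R^{3+2k},\ 0\le j\le2N).
\end{equation}
We take it to be a combination of measures that do not depend on $\theta$, with coefficients $g\theta^{-2j}$, $j\le N-2$. Thus $\sum_o|\nu'(o)|=O(\theta^4)$.

Let $\nu=\nu^\circ+\nu'$. For $0\le t\le1$, the measure $P_t=P_0+t\nu$ is a symmetric distribution of full support. Let $\phi(y)=y\log y$. We apply \eqref{eq:diff} to $\nu^\circ$, and the expansion $\phi(1+y)=y+\sum_{j\ge2}(-y)^j/(j(j-1))$ with \eqref{eq:moments} to $\nu'$. For $\mu\in[-1,1]^{3+2k}$ and $z=\mu/\theta$, this gives
\begin{equation}\label{eq:first}
\sum_o\nu(o)\,\phi\big(1+\theta v_o(\mu)\big)=-g\big[(1+O(\theta))\,\tilde z^N+Q(z)+O(\theta)\big].
\end{equation}

\emph{The game:} The receiver's channel is \eqref{eq:channel} with $P=P_1$, and $Q_Y=P_1$. The sensing observation is a pair $(O,V)$, where $O$ is the output of \eqref{eq:channel} with $P=P_0$. To define $V$, let $\bar\zeta=\epsilon/((1-\epsilon)\theta)$, and take equally spaced points $-\bar\zeta=y_0<\dots<y_{m_0}=\bar\zeta$ with spacing at most $\theta$. The variable $V$ is independent of $(X,O)$. It is $0$ with probability $1-\epsilon$, and otherwise uniform on $[1:m_0]$.

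The answer is a pair $(\hat O,E)$ with $E\in\{\pm1\}$. Its reference distribution is the product of $P_0$ and the uniform law. The cost is infinite if $\hat O\ne O$, or if $V=0$ and $E\ne a$. Otherwise it is
\[
g\Big[G(y_0)+\mathbf 1\{V\ne0,\,E=-1\}\,\frac{m_0}{\epsilon}\big(G(y_V)-G(y_{V-1})\big)\Big].
\]
Suppose that $a$ is fixed, and that $E=-1$ is chosen with probability $q_j$ when $V=j\ge1$. Put $\zeta=y_0+\sum_jq_j(y_j-y_{j-1})$. Since the increments of $G$ increase,
\begin{equation}\label{eq:shift}
\E[E]=(1-\epsilon)(a-\theta\zeta),\qquad \E[\text{cost}]\ge g\,G(\zeta).
\end{equation}
By using the smallest indices $j$ first, every $\zeta\in[-\bar\zeta,\bar\zeta]$ can be realized at expected cost $g(G(\zeta)+O(\theta))$, with a rule that does not depend on $a$.

Finally, let $\tau(o)$ be the coefficient of $\beta$ in $v_o$ for a node or a mode, and $0$ for the other outcomes. Put
\[
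G_0=\sum_oP_0(o)\big(L\tau(o)^2-\tau(o)^N\big)>0,\qquad \cst_0=gG_0,\qquad\sur_0=g(G_0+\gamma/2),\qquad\omega=g\omega_0 .
\]
Then $\Phi_0=g\gamma/2$. We take $\omega_0\le\gamma/2$, so that $\omega\le\min\{\delta,\sur_0\}$ for small $\theta$.

\subsection{Interpolation Formulas}
Fix any law of $X^n$. For the analysis only, add \emph{extra} outcomes with the forms $\pm\beta$ and $\pm x_r$, where $x_r$ runs over the $3+2k$ coordinates. Let $P_+$ give mass $(1-\epsilon)/2$ to each of the first two, and divide mass $\epsilon$ equally among the others. For $0\le s\le1/2$, let $P_{t,s}$ be obtained from $P_t$ by removing mass $s$ from the null outcome and adding $sP_+$.

We write $O^n$ for the outputs of the channel \eqref{eq:channel} with $P=P_{t,s}$. For $s'<s$, the outputs at $(t,s')$ are obtained from those at $(t,s)$ by independently replacing each extra outcome by the null outcome with probability $1-s'/s$. We always use this coupling.

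The posterior law of $X^n$ given some of the outputs is proportional to the prior times the corresponding factors $1+\theta v_{O_j}(X_j)$. As a function of the outputs, it does not depend on $(t,s)$. We use the following facts repeatedly. In them, $\mathcal O$ is any collection of outputs of slots other than $j$.
\begin{enumerate}[label=(S\arabic*)]
\item Given $\mathcal O$, the output $O_j$ equals $o$ with probability $P_{t,s}(o)\ell_o$, where $\ell_o=1+\theta v_o(\E[X_j|\mathcal O])=1+O(\theta)$.
\item Adding or changing one output multiplies the posterior law by a density $1+O(\theta)$. So it changes covariances of coordinates by $O(\theta)$.
\item For any coordinate $f$ of $X^n$,
$\ \E[f|\mathcal O,O_j=o]=\E[f|\mathcal O]+\theta\Cov(f,v_o(X_j)|\mathcal O)/\ell_o$.
\end{enumerate}

Let $O_{\sim i}$ and $O_{\sim ij}$ be the outputs with the indicated slots left out. Define
\[
z_i=\theta^{-1}\E[X_i|O_{\sim i}],\qquad\langle f\rangle_{t,s}=\frac1n\sum_i\E f(z_i),\qquad\Xi(t,s)=\langle z_a^2\rangle_{t,s},\qquad\Psi(t,s)=\langle u(z_a)\rangle_{t,s}.
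\]
For $i\ne j$, define
\[
z_{ij}=\theta^{-1}\E[a_i|O_{\sim ij}],\qquad\kappa_{ij}=\Cov(a_i,X_j|O_{\sim ij})\in\mathbb R^{3+2k},\qquad\rho_{ij}=\beta(\kappa_{ij}).
\]
Note that $|\rho_{ij}|\le1+\epsilon$. We abbreviate $\frac1n\sum_{i\ne j}\E[\,\cdot\,]$ at $(t,s)$ by $\MM_{t,s}[\,\cdot\,]$, and drop the indices inside it.

Let $\KL_t=\KL(O^n\|P_t^n)$ at $(t,0)$. It equals $\sum_{o^n}P_t^n(o^n)\,\phi\big(\E\prod_i(1+\theta v_{o_i}(X_i))\big)$. Differentiate one factor $P_t$ at a time, and use $\sum_o\nu(o)=0$ and $\sum_o\nu(o)v_o=0$. This gives $\frac{d}{dt}\KL_t=\sum_i\E\sum_o\nu(o)\phi(1+\theta v_o(\theta z_i))$. By \eqref{eq:first},
\begin{equation}\label{eq:area}
\frac{\KL_1-\KL_0}{gn}=-\int_0^1\big\langle(1+O(\theta))\tilde z^N+Q(z)\big\rangle_{t,0}\,dt+O(\theta).
\end{equation}

In the same way, (S1) and (S3) show that the derivative of $\langle f(z_a)\rangle$, in the direction of a symmetric signed measure $\upsilon$ of total mass zero, is
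\[
\frac1n\sum_{i\ne j}\E\sum_o\upsilon(o)\,\ell_o\,f\big(z_{ij}+v_o(\kappa_{ij})/\ell_o\big).
\]
Affine functions $f$ contribute zero, so in each term we may subtract the tangent to $f$ at $z_{ij}$. We obtain
\begin{align}
\partial_s\Xi&=(1+O(\theta))\,\MM_{t,s}\Big[(1-\epsilon)\rho^2+\frac{\epsilon}{3+2k}|\kappa|^2\Big],\label{eq:D1}\\
|\partial_t\Xi|&\le O(\theta^{N-2})\,\MM_{t,s}\big[|\kappa|^2\big],\label{eq:D2}\\
-\partial_t\Psi&=\MM_{t,s}\big[\gamma W+O(\theta)|\kappa|^2\big],\qquad W_{ij}=\rho_{ij}^N\,\E_{\mathsf U}\,\chi(z_{ij}+\rho_{ij}\mathsf U).\label{eq:D3}
\end{align}
To see \eqref{eq:D1} and \eqref{eq:D2}, note that for $f(y)=y^2$ the inner sum is $\sum_o\upsilon(o)v_o(\kappa)^2/\ell_o$. For \eqref{eq:D2}, expand $1/\ell_o$ in powers of $\theta$ with remainder $O(\theta^{N-2})$. The moments of $\nu$ of order $j<N$ are $O(\theta^{2N-2j})$, by \eqref{eq:diff} and \eqref{eq:moments}, and they are multiplied by $\theta^{j-2}$.

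To see \eqref{eq:D3}, let $\mathsf r(y)=u(z_{ij}+y)-u(z_{ij})-u'(z_{ij})y$. Then $|\mathsf r(y)|\le K_0y^2$ and $|\mathsf r'(y)|\le K_0|y|$, so $\ell_o\mathsf r(y/\ell_o)=\mathsf r(y)+O(\theta)y^2$. Now apply \eqref{eq:diff} to $\nu^\circ$, and the bound $\sum_o|\nu'(o)|=O(\theta^4)$ to $\nu'$.

Put $s_1=\theta^{N-3}$. By \eqref{eq:D1} and \eqref{eq:D2}, $|\partial_t\Xi|\le s_1\partial_s\Xi$. Following the segment from $(t,s)$ to $(0,s+s_1)$ gives
\begin{equation}\label{eq:dom}
\Xi(t,s)\le\Xi(0,s+s_1).
\end{equation}

\subsection{Proof of (c)}
First fix all signs $T_i=1$. A base bit $f$ occurs in at most $M_0$ likelihood factors. Condition on all other base bits and on any collection of outputs. Then $\theta^{-1}$ times the conditional mean of $f$ equals
\begin{equation}\label{eq:local}
\sum_j\big(\text{coefficient of }f\text{ in }v_{O_j}(X_j)\big)+O(\theta),
\end{equation}
where the sum is over the observed slots. By averaging, the same holds without conditioning on the other base bits. In particular $z_i=O(1)$. The event that a slot sharing a base bit with slot $i$ has a grid outcome has probability $O(\theta^2)$. Outside this event, with $\tau=\tau(O_{\bar\imath})$,
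\[
z_{i,a}=\tau+O(\theta),\qquad z_{i,b}=O(\theta),\qquad z_{i,b'}=\epsilon\tau+O(\theta),\qquad\text{and so}\qquad\tilde z_i=\tau+O(\theta).
\]
If $O_{\bar\imath}$ is null, then $\Pi(z_i)=O(\theta)$. The same is true if $O_{\bar\imath}$ is the mode $l$ and no other slot containing a bit of $\xi'_i$ has a mode outcome, because then $z_{i,\xi'_{[l]}}=\varsigma_l+O(\theta)$. The remaining cases have probability at most $K_0\eta^4$, and in them $\Pi(z_i)\le K_0$. Therefore
\[
\omega_0\eta^{-3}\langle\Pi\rangle_{t,0}\le K_0\eta\,\omega_0+O(\theta).
\]
By \eqref{eq:diff}, $\sum_oP_t(o)(L\tau(o)^2-\tau(o)^N)=G_0+t\gamma$. So \eqref{eq:area} gives
\[
\frac{\KL_1-\KL_0}{gn}\ge G_0+\frac\gamma2-K_0\eta\,\omega_0-O(\theta)\ge G_0+\frac\gamma2-\delta\omega_0 .
\]

The estimator sets $\hat O^n=O^n$ and produces $E_1,\dots,E_n$ in order. For $E_i$ it uses the rule described after \eqref{eq:shift}, with
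\[
\zeta_i=\theta^{-1}\E[a_i\,|\,O^n,E^{i-1}].
\]
Given $O^n$ and the other base bits, $E^{i-1}$ is independent of $a_i$. So \eqref{eq:local} shows that $\zeta_i=O(1)$, which lies in $[-\bar\zeta,\bar\zeta]$. It also shows that $\zeta_i=\tau(O_{\bar\imath})+O(\theta)$ except with probability $O(\theta^2)$. By \eqref{eq:shift}, $E^n$ is uniform and independent of $O^n$. Thus the surplus is $(\KL_1-\KL_0)/n\ge\sur_0-\delta\omega$. Since $|\tau(o)|\le\Lambda$, the cost is $g(G_0+O(\theta))\le\cst_0+\delta\omega$.

Multiplying $X_i$ by $-1$ amounts to applying the involution to the output of slot $i$. So general signs $T_i$ only multiply $z_i$ and $\zeta_i$ by $T_i$. The estimates are unchanged, because $Q$ and $G$ are even. The average of $\prod_i(1+\theta T_iv_{o_i}(X_i))$ over $T$ is $1$, so the strategy is balanced. Finally, given $(T,O^n)$, the answers depend on the base bits only through $a^n$. The last assertion of (c) therefore follows from \eqref{eq:local}.

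\subsection{Proof of (a)}
From now on, fix a strategy with $\Phi=\sur-\cst\ge\Phi_0-\omega\ge0$. For all other strategies there is nothing to prove. Its cost is finite, so $\hat O^n=O^n$ and
\[
\sur=\frac{\KL_1-\KL_0}{n}-\mathsf D_E,\qquad\text{where}\quad\mathsf D_E=\log2-\frac1nH(E^n|O^n)\ge0 .
\]
We have $(1+O(\theta))\tilde z^N\ge u(\tilde z)-O(\theta)$ and $u(\tilde z)+L(\tilde z-z_a)^2\ge u(z_a)-K_0/L$. Hence \eqref{eq:area} gives
\begin{equation}\label{eq:adv}
\frac{\KL_1-\KL_0}{gn}\le\int_0^1\big[L\,\Xi(t,0)-\Psi(t,0)\big]dt-\mathsf P+K_0\epsilon,
\end{equation}
where
\[
\mathsf P=\int_0^1\big\langle L(\tilde z-z_a)^2+\omega_0\eta^{-3}\Pi(z)\big\rangle_{t,0}\,dt\ge0 .
\]

\emph{The constraint imposed by the estimator:} Apply \eqref{eq:shift} conditionally on $(X^n,O^n)$, of which $V_i$ is independent. We obtain functions $\zeta_i$ of $(X^n,O^n)$, bounded by $\bar\zeta$, with
\[
\E[E_i|X^n,O^n]=(1-\epsilon)(a_i-\theta\zeta_i),\qquad\frac{\cst}{g}\ge\frac1n\sum_i\E\,G(\zeta_i).
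\]
Since $\Phi\ge0$, $\Xi\le\theta^{-2}$ and $G\ge-K_0$, inequality \eqref{eq:adv} gives $\mathsf D_E=O(g\theta^{-2})=O(\theta^{2N-2})$.

Let $O^{(s)}$ be the outputs at $(0,s)$. Generate them from $(X^n,O^n)$ by the coupling above, independently of the answers. Put
\[
z_i^{(s)}=\theta^{-1}\E[a_i|O^{(s)}_{\sim i}],\qquad\zeta_i^{(s)}=\E[\zeta_i|O^{(s)}_{\sim i}],\qquad\|y\|^2=\frac1n\sum_i\E\,y_i^2 .
\]
We have $\sum_oP_+(o)v_o(x)^2\le(1+\epsilon)^2$ for every input $x$. Comparing with the kernel from $O_j$ to $O_j^{(s)}$ that has no factor $1+\theta v_o(x)$, we get
\[
I(E^n;O^{(s)}|O^n)\le I(X^n;O^{(s)}|O^n)\le s\sum_j\E\sum_oP_+(o)\,\phi\big(1+\theta v_o(X_j)\big)\le ns\,\frac{\theta^2}{2}(1+\epsilon)^2(1+O(\theta)).
\]
Also $\E[E_i|O^{(s)}_{\sim i}]=(1-\epsilon)\theta(z_i^{(s)}-\zeta_i^{(s)})$. Jensen's inequality, Pinsker's inequality and the subadditivity of entropy give
\[
\tfrac12(1-\epsilon)^2\theta^2\|z^{(s)}-\zeta^{(s)}\|^2\le\log2-\frac1nH(E^n|O^{(s)})=\mathsf D_E+\frac1nI(E^n;O^{(s)}|O^n).
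\]
Therefore
\begin{equation}\label{eq:bessel}
\|z^{(s)}-\zeta^{(s)}\|^2\le\frac{(1+\epsilon)^2}{(1-\epsilon)^2}(1+O(\theta))\,s+O(\theta^{2N-4}).
\end{equation}

Let $\err_0=\|\zeta-\zeta^{(s_1)}\|^2$. Since $G''\ge L$, the average of $\E G(\zeta_i)$ exceeds that of $\E G(\zeta_i^{(s_1)})$ by at least $L\err_0/2$. On the relevant range $|G'|=O(1/\theta)$, while \eqref{eq:bessel} gives $\|z^{(s_1)}-\zeta^{(s_1)}\|=O(\theta^{(N-3)/2})$. As $N\ge12$,
\begin{equation}\label{eq:cost}
\cst/g\ge L\,\Xi(0,s_1)-\Psi(0,s_1)+L\err_0/2-O(\theta).
\end{equation}
For $s\ge s_1$, write $z^{(s)}-z^{(s_1)}$ as the sum of $\zeta^{(s)}-\zeta^{(s_1)}$ and $(z^{(s)}-\zeta^{(s)})-(z^{(s_1)}-\zeta^{(s_1)})$. These two terms are orthogonal projections of $\zeta-\zeta^{(s_1)}$ and of $z^{(s)}-\zeta^{(s)}$, respectively. Using $(x+y)^2\le(1+\epsilon)x^2+2y^2/\epsilon$ and \eqref{eq:bessel}, we obtain
\begin{equation}\label{eq:inc0}
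\Xi(0,s)-\Xi(0,s_1)=\|z^{(s)}-z^{(s_1)}\|^2\le(1+6\epsilon)s+2\err_0/\epsilon+O(\theta).
\end{equation}

\emph{The sum of squared covariances:} Let $\err(t)=\Xi(0,s_1)-\Xi(t,0)$, which is nonnegative by \eqref{eq:dom}, and let $\err=\err_0+\int_0^1\err(t)\,dt$. By \eqref{eq:dom} and \eqref{eq:inc0}, for $s\in[s_1,s_1+\epsilon]$,
\begin{equation}\label{eq:inc}
0\le\Xi(t,s)-\Xi(t,0)\le(1+6\epsilon)\epsilon+2\err_0/\epsilon+\err(t)+O(\theta).
\end{equation}
From now on let $(t,s)$ be random, with density $2(1-t)/\epsilon$ on $[0,1]\times[s_1,s_1+\epsilon]$, and let $\MM$ be the average of $\MM_{t,s}$. Integrating \eqref{eq:D1} and using \eqref{eq:inc} gives
\begin{equation}\label{eq:budget}
\MM[\rho^2]\le1+K_0\epsilon+K_0\err/\epsilon^2,\qquad\MM[|\kappa|^2]=O(1+\err).
\end{equation}

\emph{The net gain:} Subtracting \eqref{eq:cost} from \eqref{eq:adv} yields
\[
\Phi/g\le\Psi(0,s_1)-\int_0^1\Psi(t,0)\,dt-L\err/2-\mathsf P+K_0\epsilon .
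\]
The variable $z_{i,a}$ is a martingale in $s$, and $|u''|\le K_0$. Hence $|\Psi(t,s)-\Psi(t,s')|\le K_0|\Xi(t,s)-\Xi(t,s')|$. By \eqref{eq:inc0} and \eqref{eq:inc}, we may replace the second arguments of both $\Psi$ terms by any $s\in[s_1,s_1+\epsilon]$, with total error at most $K_0(\epsilon+\err/\epsilon)$. Moreover,
\[
\Psi(0,s)-\int_0^1\Psi(t,s)\,dt=-\int_0^1(1-t)\,\partial_t\Psi(t,s)\,dt .
\]
Average over $s$, and use \eqref{eq:D3}, \eqref{eq:budget} and $L=\epsilon^{-3}$. This gives
\begin{equation}\label{eq:gain}
\Phi/g\le\frac\gamma2\,\MM[W]-L\err/3-\mathsf P+K_0\epsilon .
\end{equation}
Since $\chi\le1$ and $|\rho|\le1+\epsilon$, we have $W\le(1+K_0\epsilon)\rho^2$. So \eqref{eq:budget} gives
\begin{equation}\label{eq:final}
\Phi/g\le\frac\gamma2-L\err/4-\mathsf P+K_0\epsilon .
\end{equation}
We choose $\epsilon$ so that the terms $K_0\epsilon$ in \eqref{eq:gain} and \eqref{eq:final} are at most $\delta\omega_0$. This proves (a).

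\subsection{Proof of (b)}
Since $\Phi/g\ge\gamma/2-\omega_0$, inequalities \eqref{eq:budget}--\eqref{eq:final} give
\begin{equation}\label{eq:tight}
\err\le8\epsilon^3,\qquad\mathsf P\le2\omega_0,\qquad\MM[\rho^2]\le1+K_0\epsilon,\qquad\MM[W]\ge1-4\omega_0/\gamma .
\end{equation}

\emph{Perfect pairs:} Call $(i,j)$ \emph{perfect} if $|\rho_{ij}|>1-1/(100\Lambda)$ and $|z_{ij}|\le1/10$. This depends only on $O_{\sim ij}$. Every other pair satisfies $W\le(1-1/K_0)\rho^2$. This is clear if the first condition fails. If only the second fails, then $|z_{ij}+\rho_{ij}\mathsf U|>\Lambda$ whenever $\mathsf U$ is within $1/20$ of the appropriate end of $[-\Lambda,\Lambda]$. That event has a positive probability depending only on $k$, and on it $\chi\le1/2$.

Together with $W\le(1+K_0\epsilon)\rho^2$ and \eqref{eq:tight}, this implies
\begin{equation}\label{eq:perfect}
\MM\big[\rho^2\,\mathbf 1\{\text{not perfect}\}\big]\le K_\eta\omega_0,\qquad\MM\big[\mathbf 1\{\text{perfect}\}\big]\ge1-K_\eta\omega_0 .
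\end{equation}
For a slot $i$, let $\mathsf p$ be the number of $j$ for which $(i,j)$ is perfect. Let $\mathsf q$ be the number of $j$ for which $(i,j)$ is not perfect but $|\rho_{ij}|\ge1/2$. Both are functions of $O_{\sim i}$. Write $\bar\E$ and $\overline{\Pr}$ for averages over $(t,s)$, a uniform slot $i$ and the outputs. By \eqref{eq:perfect}, $\bar\E[\mathsf p]\ge1-K_\eta\omega_0$ and $\bar\E[\mathsf q]\le K_\eta\omega_0$.

\emph{Most slots have exactly one partner:} Fix $t,s,i$. Call a value $\mathbf o$ of $O_{\sim i}$ \emph{crowded} if $\mathsf p(\mathbf o)\ge2$ and $\mathsf q(\mathbf o)\le\mathsf p(\mathbf o)$. Let $\mathbf o$ be crowded, and let $(i,j)$ be perfect at $\mathbf o$. One of the two numbers $\pm\Lambda\rho_{ij}$ differs from $v_{o_j}(\kappa_{ij})$ by at least $1$. Let $\mathbf o'$ be obtained from $\mathbf o$ by changing $o_j$ to the node with the corresponding form $\pm\Lambda\beta$.

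The pair $(i,j)$ is still perfect at $\mathbf o'$. For $j'\ne j$, facts (S2) and (S3) show that $\rho_{ij'}$ changes by $O(\theta)$, while $z_{ij'}$ changes by at least $1-O(\theta)$. So if $j'$ is counted by $\mathsf p$ at one of $\mathbf o,\mathbf o'$, it is counted by $\mathsf q$ at the other. Thus $\mathsf q(\mathbf o')\ge\mathsf p(\mathbf o)-1\ge1$, and
\[
\mathsf p(\mathbf o')\le\mathsf q(\mathbf o)+1\le\mathsf p(\mathbf o)+1\le\mathsf q(\mathbf o')+2\le3\,\mathsf q(\mathbf o').
\]
By (S1), each node has probability at least $\eta^4/4$ given $O_{\sim ij}$. Conditioning on $O_{\sim ij}$, we conclude that
\[
\Pr\{(i,j)\text{ perfect},\ O_{\sim i}\text{ crowded}\}\le4\eta^{-4}\Pr\{(i,j)\text{ perfect},\ \mathsf p\le3\mathsf q\}.
\]
Summing over $j$ gives $\E[\mathsf p\,\mathbf 1\{\text{crowded}\}]\le12\eta^{-4}\E[\mathsf q]$. If $\mathsf p\ge2$ and the value is not crowded, then $\mathsf p<\mathsf q$. Hence
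\begin{equation}\label{eq:unique}
\bar\E\big[\mathsf p\,\mathbf 1\{\mathsf p\ge2\}\big]\le K_\eta\omega_0,\qquad\overline{\Pr}\{\mathsf p=1\}\ge1-K_\eta\omega_0 .
\end{equation}

\emph{Partners share their strings:} Let $\check O^n$ be the outputs at $(t,0)$, obtained by replacing all extra outcomes by the null outcome. Let $y_i=\theta^{-1}\E[X_i|\check O_{\sim i}]$ and $\tilde y_i=\beta(y_i)/\epsilon^2$. Call slot $i$ \emph{bad} if
\[
|z_{i,a}-y_{i,a}|>1,\qquad\text{or}\qquad|\tilde y_i-y_{i,a}|>1,\qquad\text{or}\qquad\Pi(y_i)>\eta^{1/2}.
\]
By \eqref{eq:inc}, \eqref{eq:tight} and Markov's inequality,
\[
\overline{\Pr}\{\text{bad}\}\le K_0\epsilon+4\omega_0/L+4\eta^{5/2}\le5\eta^{5/2}.
\]
Call a perfect pair $(i,j)$ \emph{sound} if no choice of a mode as the value of $O_j$ makes $i$ bad. This again depends only on $O_{\sim ij}$. Each mode has conditional probability at least $\eta^2/2$. So, by \eqref{eq:unique},
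\begin{equation}\label{eq:unsound}
\MM\big[\mathbf 1\{\text{perfect, not sound}\}\big]\le2\eta^{-2}\,\bar\E\big[\mathsf p\,\mathbf 1\{\text{bad}\}\big]\le2\eta^{-2}\big(5\eta^{5/2}+K_\eta\omega_0\big)\le11\eta^{1/2}.
\end{equation}

Let $(i,j)$ be sound, let $\sigma=\sgn\rho_{ij}$, and set $O_j$ to the mode $l$. By (S3),
\[
|z_{i,a}-10\sigma l|\le\tfrac1{10}+\Lambda|\rho_{ij}-\sigma|+1+O(\theta)\le2 .
\]
Since $i$ is not bad, $|\tilde y_i-10\sigma l|\le4$, and therefore $|\psi_{\sigma l}(\tilde y_i)|\ge1$. The bound on $\Pi(y_i)$ now gives
\[
\big|y_{i,\xi'_{[l]}}-\sigma\varsigma_l\big|\le\eta^{1/4}.
\]
Fix $r\in[1:k]$, and consider the four modes $l\in\{\pm(2r-1),\pm2r\}$. By (S3),
\[
y_{i,\xi'_r}=A_0+10lA_1+\varsigma_lA_2+O(\theta),\qquad A_2=\Cov(\xi'_{i,r},\xi_{j,r}\,|\,\check O_{\sim ij}),
\]
where $A_0$ and $A_1$ do not depend on $l$. Taking half the difference of the estimates for $l$ and $-l$ removes $A_0$, and gives
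\[
|10lA_1+\varsigma_l(A_2-\sigma)|\le2\eta^{1/4}\qquad(l=2r-1,\ 2r).
\]
Since $\varsigma_{2r-1}=-1$ and $\varsigma_{2r}=1$, eliminating $A_1$ gives $|A_2-\sigma|\le2\eta^{1/4}$.

Two $\pm1$ variables that differ with probability $p$ have covariance at most $1-2p+p^2\le1-p$. Hence $\xi'_{i,r}\ne\sigma\xi_{j,r}$ with probability at most $2\eta^{1/4}$ given $\check O_{\sim ij}$. By (S2) and a union bound, every sound pair satisfies
\begin{equation}\label{eq:match}
\Pr\{\xi'_i\not\equiv\xi_j\,|\,\check O^n\}\le3k\eta^{1/4}.
\end{equation}

\emph{The map $J$:} If $\mathsf p=1$ at slot $i$, let $J(i)$ be the unique $j$ for which $(i,j)$ is perfect. Otherwise let $J(i)=i$. Now redraw $X^n$ from its posterior law given $\check O^n$, independently of everything else. This does not change the law of $X^n$. By \eqref{eq:unique}--\eqref{eq:match}, the redrawn input satisfies
\[
\frac1n\sum_i\Pr\{\xi'_i\not\equiv\xi_{J(i)}\}\le K_\eta\omega_0+11\eta^{1/2}+3k\eta^{1/4}\le\delta .
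\]
Finally, \eqref{eq:channel} gives $I(X^n;J)\le I(X^n;\check O^n|t)=O(\theta^2)\,n\le\delta n$. This completes the proof. \qed

\end{document}
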